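# The Price of Flatness: Optimal PAC-Bayes Certificates for Transformers on Sparse Boolean Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lintilhac and Shaikh bound the generalization error of a 1.5-layer transformer by building one flat network for a function of Fourier degree $D$ and sparsity $\omega$, and inserting it into a Gaussian PAC-Bayes bound. We ask what the best network would give. Among polynomial-size networks that use the second attention layer as they do, to form an approximately fixed weighted sum, the least attainable KL term is $\tilde\Theta(\omega D^2)$. Their estimates give $\tilde O(\omega D^6+\omega^2D^4)$, while naming the Fourier support takes only $\tilde O(\omega D)$ bits. The lower bound holds for almost every Fourier support, at degrees from polylogarithmic to half the context length, and it allows a separate noise level for each weight matrix. For a single parity, chain of thought removes the extra factor of $D$.

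Several works tie the sensitivity of a Boolean function to the fragility of the transformers that compute it (Chiang and Cholak, 2022; Hahn and Rofin, 2024; Kövér et al., 2026). Lintilhac and Shaikh (2026), henceforth LS, turn this connection into a method for proving generalization. One constructs a network of small norm that tolerates Gaussian weight noise, and any learner that does as well on both counts inherits its PAC-Bayes bound.

Such a bound is only as good as the construction, and LS argue that theirs is not Pareto-optimal. It is therefore unclear how much of its dependence on the degree is forced by the method. To decide this we need a lower bound over all weights. We prove one, and give a construction that matches it.

**Contributions.**

1. We construct a posterior with vanishing loss and KL term $\tilde O(\omega D^2)$. The noise is analyzed at its actual size, so no Taylor remainder is left to estimate empirically.
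2. We prove a matching lower bound $\tilde\Omega(\omega D^2)$. We also show that at polynomial size the attention weights tolerate noise of order only $\tilde O(D^{-1/2})$.
3. We show that $\kappa$ steps of chain of thought reduce the KL term of a parity to $\tilde O(D^2/\kappa)$. With the lower bound, this separates chain of thought from one-pass computation.

The input $z\in\{0,1\}^T$ is uniform, and $\chi_S(z)=(-1)^{\sum_{s\in S}z_s}$. For $\omega,D\le T$, let $\mathcal F(\omega,D)$ consist of the functions
$$f=\sum_{t=1}^{\omega}c_t\chi_{S_t},\qquad c_t>0,\qquad \sum_tc_t^2=1,$$
where the $S_t$ are distinct sets of size $D$. This is the class of LS, centered and normalized.

Append a token with bit $z_{T+1}=0$, and embed token $s$ as $x_s=(e_s,z_s)\in\mathbb R^{T+2}$. We write $\circ$ for the index of the last coordinate. The network computes
$$a_{t\cdot}=\operatorname{softmax}_s(x_t^\top Wx_s),\qquad b_t=V^\top\sum_sa_{ts}x_s\in\mathbb R^p,$$
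$$g_t=(e_t,0)+JF^\top(M^\top b_t+\Gamma)_+,$$
$$\phi=\operatorname{softmax}_t(g_{T+1}^\top Ug_t),\qquad \mathcal T=\sum_t\phi_t\,v^\top g_t .$$
The last line is the *half layer*. The MLP has width $h$, and the fixed matrix $J$ places its $p'$ outputs in $p'$ of the coordinates. Square matrices correspond to $p=p'=T+2$. A *neuron* is an entry of $(M^\top b_t+\Gamma)_+$ at some position $t$. We write $V_s$ for row $s$ of $V$.

Throughout, $T$ is sufficiently large. The letters $C,c$ denote positive absolute constants that may change from line to line.

## 1 Theoretical Results

For a loss with sub-Gaussian constant $\Sigma$, the bound of LS adds a term of order $\Sigma\sqrt{\mathrm{KL}/m}$ to the perturbed training loss on $m$ examples. At fixed $\Sigma$, the KL term is thus the sample size at which the bound becomes informative. This is the quantity we minimize.

**Definition 1 (Certificate).** A certificate consists of a network shape, weights $\Theta=(W,V,M,\Gamma,F,U,v)$, and a scale $\sigma_X>0$ for each of these seven arrays $X$. Its posterior adds independent $\mathcal N(0,\sigma_X^2)$ noise to every entry of $X$. A tilde marks a perturbed quantity. The *loss* on $f$ is $\mathbb E(\tilde{\mathcal T}-f)^2$, averaged over input and noise. The *cost* is the divergence from the centered prior with the same scales:
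$$\mathrm{KL}=\sum_X\frac{\|X\|_F^2}{2\sigma_X^2}.$$

**Definition 2 (Admissibility).** A certificate has *size at most $n$* if $T,p,h,\|\Theta\|\le n$ and all scales lie in $[1/n,n]$. It is *$n$-admissible* if, in addition, some fixed probability vector $\pi$ satisfies
$$\Pr\big[\pi_t/2\le\tilde\phi_t\le2\pi_t\text{ for all }t\big]\ge1-\exp(-\ln^4n).\tag{1}$$

*Remark.* Condition (1) says that the half layer forms an approximately fixed weighted sum, which is its role in LS. The first attention layer and the MLP may implement any mechanism. LS use one common scale and propose separate scales as a way to tighten their bound. Our lower bounds cover both choices.

**Theorem 3.**

(a) *Fix $A\ge3$. Every $f\in\mathcal F(\omega,D)$ has a $T^A$-admissible certificate with loss $O(\ln^{-5}T)$ and cost $O(\omega D^2\ln^{20}T)$.*

(b) *Let $n\ge T$, $\omega\le T$ and $\ln^{11}n\le D\le T/2$. Draw $S_1,\dots,S_\omega$ independently and uniformly among the $D$-subsets of $[T]$, and put $f=\omega^{-1/2}\sum_t\chi_{S_t}$. With probability at least $1-2e^{-D/10}$, every $n$-admissible certificate with loss at most $1/8$ on $f$ has*
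$$\mathrm{KL}\ge\frac{\omega D^2}{\ln^{14}n}.$$

For $\omega=1$, part (b) holds for every set of size $D$, by permuting positions. The proof also limits how much noise the attention weights can tolerate.

**Theorem 4.** *Suppose an $n$-admissible certificate has $|\mathbb E[\tilde{\mathcal T}\chi_S]|\ge1/n$. Then*
$$\min(\sigma_W,1)^2\,|S|\le C\ln^7n .$$

*Remark (Linear head).* In their interpretability study, LS replace the half layer by a linear head. Consider any head $\sum_t\langle v_t,g_t\rangle$, perturbed like the other weights. For it, Theorems 3(b) and 4 need only the size bound, and the right side of Theorem 4 improves to $C\ln n$.

**Proof Strategy.** To compute a parity, an attention head must deliver a sum of $D$ terms with error below one term. The noise in these terms is independent, so each weight must exceed its noise by a factor of about $\sqrt D$. Such a weight costs about $D$, and $\omega D$ of them are needed. Step 1 shows that nothing else has to cost more. Steps 2 and 3 show that no other mechanism is cheaper.

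### 1.1 Step 1: A Cheaper Construction

We keep three features of the construction of LS: one position per Fourier component, logarithmic attention logits, and an MLP that is flat at its intended inputs. We change how the count is taken.

Reading the fraction of ones from the bit coordinate is expensive, because a single noisy weight rescales all the ones together. Instead, we give each input position a sign $\varepsilon_s$, chosen so that every $S_t$ is nearly balanced. Position $t$ attends only to the zeros of $S_t$ and adds up their signs. This sum determines the parity but is only $\tilde O(\sqrt D)$ in size, so a common rescaling does far less damage. The MLP then needs only $\tilde O(\sqrt D)$ units. Appendix A gives the details.

### 1.2 Step 2: From a Fourier Coefficient to Phases

Write $\Lambda=\ln n$. We first remove the half layer.

**Lemma 5.** *If an $n$-admissible certificate has $|\mathbb E[\tilde{\mathcal T}\chi_S]|\ge1/n$, then some product $\Pi$ of at most $C\Lambda^2$ perturbed neurons has $|\mathbb E[\Pi\chi_S]|\ge e^{-C\Lambda^3}$.*

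Next we expand $\Pi$ into exponentials whose expectations factor over tokens. One of them correlates with $\chi_S$. This forces almost every token to contribute a nearly noiseless phase, which turns by $\pi$ under a bit flip exactly when the token lies in $S$.

**Lemma 6.** *There is a constant $C_0$ with the following property. Let $k\ge1$, $H\ge k\Lambda$ and $D=|S|\ge C_0k^2H$. Suppose that, in a certificate of size at most $n$, a product $\Pi$ of at most $k$ perturbed neurons has $|\mathbb E[\Pi\chi_S]|\ge e^{-H}$. Then*
$$\sigma_W\le Ck\sqrt{H/D}.\tag{2}$$
*Moreover, there is a set $I$ of at most $k$ positions with the following data, for $t\in I$, $s\in[T]$ and $\alpha\in\{0,1\}$:*

- *bits $z_t$, and numbers $\beta_t(\alpha)$ of magnitude at most $n^C$;*
- *vectors $\eta_t\in\mathbb R^p$ and numbers $\gamma_t(\alpha)$, of magnitude at most $e^{CH}$;*
- *positive numbers $y_{ts}(\alpha)$ with*
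$$|\ln y_{ts}(\alpha)-W_{ts}-z_tW_{\circ s}-\beta_t(\alpha)|\le C\sigma_W\sqrt H.\tag{3}$$

*Put $\theta_{ts}=y_{ts}(\langle V_s,\eta_t\rangle+\gamma_t)$ and $\theta_s=\sum_{t\in I}\theta_{ts}$, as functions of $\alpha$. All but $D/100$ tokens $s\in[T]$ are* good, *meaning that for both $\alpha$ and all $t\in I$,*
$$y_{ts}\le1,\qquad \sigma_W|\theta_{ts}|\le C\sqrt{H/D},\qquad \sigma_V\Big\|\sum_{t'\in I}y_{t's}\eta_{t'}\Big\|\le C\sqrt{H/D},\tag{4}$$
*and that*
$$\theta_s(1)-\theta_s(0)\text{ is within }\tfrac12\text{ of }\pi\cdot\mathbf 1[s\in S]\text{ modulo }2\pi.\tag{5}$$

Both lemmas are proved in Appendix B. Theorem 4 follows by taking $k=O(\Lambda^2)$ and $H=O(\Lambda^3)$: either $|S|<C_0k^2H$, or (2) applies.

### 1.3 Step 3: Counting

By (4), the phases barely move when the weights move by almost $\sqrt D$ times their noise. We may therefore record the weights at this much coarser precision and still recover most of each $S_t$ from (5). A certificate of cost $K$ then compresses to $\tilde O(K/D+\omega)$ bits. A random Fourier support needs $\Omega(\omega D)$ bits, which gives Theorem 3(b). Appendix C carries this out.

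## 2 Result for Chain of Thought

Let the network emit $\kappa$ bits, using one draw of the weights throughout. At step $i$ it reads the input, the token $T+1$, and the $i-1$ earlier bits, each with its own one-hot position. The last token supplies the query of the half layer. The network emits $0$ if its output is positive, and $1$ otherwise.

**Theorem 7.** *Let $|S|=D=1+\kappa(r-1)$ for integers $\kappa\ge1$ and $r\ge2$. There is a certificate of size at most $T^3$ and cost $\tilde O(D^2/\kappa)$ whose last emitted bit is the parity of $z$ on $S$ with probability $1-o(1)$. For $r=2$ it has cost $\tilde O(D)$ and $\sigma_W\ge\ln^{-8}T$.*

The proof is in Appendix D. LS compare two upper bounds at a fixed noise level and find an exponential gap in favor of chain of thought. We can now compare with a lower bound over all admissible one-pass certificates. Take $D=T^{\Omega(1)}$.

- **With the noise levels optimized,** the gap is polynomial. For $D\le T/2$ and polynomial size, one pass costs $\tilde\Theta(D^2)$, while a full chain costs $\tilde O(D)$.
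- **With $\sigma_W\ge\ln^{-8}T$ imposed,** Theorem 4 forces one pass to have size at least $\exp(D^{1/7-o(1)})$, or $\exp(D^{1-o(1)})$ with a linear head. This includes full Parity, where $D=T$. The chain still has polynomial size.

## 3 Further Discussion

**Implications.** The targets in Theorem 3(b) are described by $O(\omega D\log T)$ bits. The extra factor of $D$ is therefore a cost of certifying generalization through Gaussian flatness. Neither a wider network nor a noise level tuned to each matrix removes it.

### 3.1 Related Work

Hahn and Rofin (2024) and Kövér et al. (2026) show that sensitive functions occupy fragile or vanishing regions of parameter space. Their results hold at any fixed depth, but concern bounded weights and fixed dimension as the length grows. Here the weights and dimensions grow with $T$, and the bounds have matching polynomial order. Kozachinskiy et al. (2026) and Hsu (2026) prove expressivity lower bounds for Parity with one attention layer. The networks we bound are able to express their targets.

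The closest analogue of our quadratic cost is due to Ardeshir et al. (2023). They show that minimum-norm two-layer ReLU interpolants need nearly $d^2$ examples to learn parity on $d$ bits. That result concerns one learning rule and involves neither attention nor weight noise. They also use short sawtooth functions along random sign vectors, an idea that our construction shares. Livni and Moran (2020) prove a limitation of PAC-Bayes bounds for one-dimensional thresholds.

Several of our tools have precedents. Eldan and Shamir (2016) bound shallow networks through their Fourier transforms, and Shoshani and Shamir (2025) prove decay of the Fourier coefficients of threshold functions with Gaussian weights. Turning noise tolerance into a short description goes back to Hinton and van Camp (1993), and Arora et al. (2018) do so with random projections. What is new here is that a high-degree output allows compression at a precision about $\sqrt D$ times coarser than the noise itself.

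### 3.2 Limitations

We do not determine the optimal cost without condition (1). A half layer that performs an input-dependent lookup falls outside our lower bounds and may be cheaper.

The construction uses separate scales and the narrow shape $p=2$, $p'=1$. For square matrices with one common scale, we prove only the lower bounds.

Theorem 3(b) relies on the entropy of the support, so it does not cover full Parity. All results are asymptotic, and the logarithmic factors are not optimized.

## Appendix A: Complete Construction

We prove Theorem 3(a). Raise every coefficient below $T^{-2}$ to $T^{-2}$. This changes $f$ by at most $1/T$ pointwise. Afterwards $\sum_t c_t^2\le2$, and $c_\Sigma:=\sum_tc_t$ lies in $[1,\sqrt{2\omega}]$. Set
$$L=\lceil\ln^5T\rceil,\quad Q=\lceil\sqrt{DL}\rceil,\quad \lambda=3\ln T,$$
$$\delta=\frac1{8(D+Q)},\quad G=\frac{\delta}{\sqrt\omega},\quad \tau=\frac1{Q^{3/2}L\sqrt\omega}.$$
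By Hoeffding's inequality and a union bound, there are signs $\varepsilon_s$ with $|\sum_{s\in S_t}\varepsilon_s|\le Q$ for all $t$.

Take $p=2$, and let the MLP write one number $m_t$ to coordinate $\circ$. It has two units $j^\pm$ for each $j\in\{-Q+\frac12,\dots,Q-\frac12\}$, and one further unit $*$. In the table, $t$ ranges over $[\omega]$.

| Array | Nonzero entries | Scale |
|---|---|---|
| $W$ | $W_{ts}=\lambda$ for $s\in S_t$; $W_{t,T+1}=\lambda+\ln Q$; $W_{t\circ}=-\lambda$ | $1/(QL)$ |
| $V$ | $V_s=(\varepsilon_s,0)$ for $s\in\bigcup_tS_t$; $V_{T+1}=(0,1)$ | $1/(QL)$ |
| $M$ | $(1,-j/Q)$ for $j^\pm$ | $\tau$ |
| $\Gamma$ | $\pm\delta$ for $j^\pm$; $\delta$ for $*$ | $\tau\delta$ |
| $F$ | $\pm(-1)^{D+j+1/2}/\sqrt\omega$ for $j^\pm$; $(-1)^{D+Q}/\sqrt\omega$ for $*$ | $\tau/\sqrt\omega$ |
| $U$ | $U_{T+1,t}=\ln(c_tT^{10})$ | $1/L$ |
| $v$ | $v_\circ=c_\Sigma/G$ | $c_\Sigma/L$ |

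The size is at most $T^3$. The arrays $W,V$ cost $O(\omega DQ^2L^2\ln^2T)$. The arrays $M,\Gamma,F$ cost $O(Q/\tau^2)=O(\omega Q^4L^2)$. The arrays $U,v$ cost $O(\omega L^2\ln^2T+L^2/G^2)$. The total is $O(\omega D^2L^4)$.

Below, "typically" means outside an event of probability $e^{-cL}$. A variable that is centered Gaussian given the earlier stages is typically within $\sqrt L$ standard deviations of zero. We use this for polynomially many variables.

**First attention.** Fix $t\le\omega$, and let $N_t=\sum_{s\in S_t}\varepsilon_s(1-z_s)$. Then $\chi_{S_t}=(-1)^{D+N_t}$. By Hoeffding's inequality, typically $|N_t|\le Q$ and $S_t$ contains at least $(D-Q)/2$ zeros.

Divide the unnormalized attention weights by $e^\lambda$, and call their sum $Z_t$. A zero at $s\in S_t$ has weight $e^{\zeta_s}$, and token $T+1$ has weight $Qe^{\zeta_{T+1}}$. Given $z$, the $\zeta_s$ are independent centered Gaussians with standard deviation at most $2/(QL)$. Every other token typically has weight at most $2T^{-3}$.

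Expand $e^{\zeta_s}=1+\zeta_s+O(\zeta_s^2)$. In $Z_t\tilde b_t$, the linear terms have standard deviation $O(1/L)$, because $\sqrt D\le Q$. The same holds for the noise from $V$. The quadratic terms typically total $O(L^{-1})$. So typically
$$Z_t\tilde b_t=(N_t,Q)+O(L^{-1/2}),\qquad \tfrac13(D+Q)\le Z_t\le(1+o(1))(D+Q).$$
In particular $\|\tilde b_t\|\le CQ\delta$.

**MLP.** For $b\in\mathbb R^2$, put $u_j=b_1-jb_2/Q$ and $\rho_j=\big((u_j+\delta)_+-(u_j-\delta)_+\big)/(2\delta)$. The unperturbed MLP outputs
$$G\Big[(-1)^{D+Q}+2\sum_j(-1)^{D+j+1/2}\rho_j\Big].\tag{6}$$
At $b=\tilde b_t$ we have $u_j=(N_t-j+o(1))/Z_t$. Hence $|u_j|\ge3\delta$ and $\rho_j=\mathbf 1[N_t>j]$, so (6) telescopes to $G\chi_{S_t}$.

The noise in $M$ and $\Gamma$ moves the preactivations independently, each with standard deviation $O(\tau Q\delta)$. These moves are typically $o(\delta)$, so no unit switches on or off. Their total effect on the output has standard deviation $O(G\tau Q^{3/2})$. The same is true of the noise in $F$, since each of the $O(Q)$ activations is $O(Q\delta)$. Thus typically
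$$\tilde m_t=G\big(\chi_{S_t}+O((\omega L)^{-1/2})\big)\qquad(t\le\omega).\tag{7}$$

At an arbitrary position, typically $\|\tilde b_t\|\le2$. The numbers $\rho_j\in[0,1]$ are monotone in $j$, so (6) is at most $3G$ in magnitude. The MLP noise typically adds $O(Q\tau\sqrt L)=o(1)$. Hence $|\tilde m_t|\le1$ at every position.

**Half layer.** The noise in $U$ adds $\zeta'_t+\tilde m_t\zeta'$ to logit $t$. Given everything earlier, $\zeta'$ and the $\zeta'_t$ are independent, identically distributed centered Gaussians with standard deviation at most $2/L$. So typically every logit moves by $O(L^{-1/2})$. Since $e^{-cL}\le\exp(-\ln^4(T^A))$, condition (1) holds with $\pi$ the unperturbed attention pattern.

For $t\le\omega$ we have $\tilde m_t\zeta'=O((\omega L)^{-1/2})$. The other positions have total weight $O(T^{-9})$. The positional entries of $\tilde v$ contribute a Gaussian with standard deviation $\sigma_v\|\tilde\phi\|_2=O(1/L)$. Combining these facts with (7) and $c_\Sigma\le\sqrt{2\omega}$, typically
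$$\tilde{\mathcal T}=\big(1+O(L^{-1/2})\big)\sum_{t\le\omega}c_te^{\zeta'_t}\chi_{S_t}+O(L^{-1/2}).$$
By independence, $\sum_tc_t(e^{\zeta'_t}-1)\chi_{S_t}$ has conditional second moment $O(L^{-2}(1+f^2))$. The typical event therefore contributes $O(1/L)$ to the loss. Since $\mathbb E(\tilde{\mathcal T}-f)^4\le T^C$, its complement contributes $o(1/L)$ by Cauchy–Schwarz. ∎

## Appendix B: Fourier Coefficients of the Perturbed Network

Let $R=n+\|\tilde\Theta\|$. There are $O(n^2)$ weights, so $\mathbb ER^j\le(n^Cj)^j$ for $j\ge1$. Every preactivation, logit and output is at most $R^C$ in magnitude.

### B.1 Proof of Lemma 5

Regard the neurons as formal variables. The logit $\ell_t=\tilde g_{T+1}^\top\tilde U\tilde g_t$ is quadratic in them, and the value $u_t=\tilde v^\top\tilde g_t$ is affine. The coefficients depend only on $(\tilde F,\tilde U,\tilde v)$, so they are independent of the neurons and the input. Put $d_t=\ell_t-\ell_1-\ln(\pi_t/\pi_1)$. Then
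$$\tilde{\mathcal T}=\frac{\sum_t\pi_te^{d_t}u_t}{\sum_t\pi_te^{d_t}},$$
and $e^{d_t}\in[\frac14,4]$ on the event in (1). That event meets $\{R\le n^C\}$, so $|\ln(\pi_t/\pi_1)|\le n^C$.

Let $j=\lceil C_1\Lambda\rceil$. Replace each $e^{d_t}$ by its Taylor polynomial of degree $j$. On the event in (1), the new denominator $Z$ lies in $[\frac15,5]$. Replace $1/Z$ by $\frac15\sum_{i=0}^j(1-Z/5)^i$.

The result is a polynomial $P$ of degree $O(\Lambda^2)$ in the neurons. On the event in (1), it satisfies $|P-\tilde{\mathcal T}|\le(24/25)^jR^C$, with $C$ independent of $C_1$. Fix $C_1$ so that this bound has mean at most $1/(4n)$.

Both $|P|$ and the sum of the absolute coefficients of $P$ are at most $R^{C\Lambda^2}$, whose $L^2$ norm is at most $e^{C\Lambda^3}$. By Cauchy–Schwarz, the complement of the event contributes at most $e^{C\Lambda^3-\Lambda^4/2}$ to $\mathbb E|P-\tilde{\mathcal T}|$. Hence $|\mathbb E[P\chi_S]|\ge1/(2n)$.

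By independence,
$$\mathbb E[P\chi_S]=\sum_\Pi\mathbb E[\text{coefficient of }\Pi]\;\mathbb E[\Pi\chi_S],$$
where $\Pi$ ranges over monomials. The expected coefficients have absolute sum at most $e^{C\Lambda^3}$, and the lemma follows. ∎

A linear head is already affine in the neurons, and its expected coefficients have absolute sum at most $n^C$. A single neuron then has correlation at least $n^{-C}$ with $\chi_S$. So the conclusion of Lemma 5 holds, and Lemma 6 applies with $k=1$ and $H=C\Lambda$. This proves the remark after Theorem 4.

### B.2 A Single Token

**Lemma 8.** *Let $0<\sigma\le1$, and let $t$ range over at most $k$ indices. Let $Y_t=e^{\sigma\xi_t}$, where the $\xi_t$ and $g\in\mathbb R^p$ are independent standard Gaussians. For $y_t>0$, $\theta_t\in\mathbb R$ and $\eta_t\in\mathbb R^p$, put*
$$\psi=\mathbb E\exp\sum_tY_t\big(-y_t+i\theta_t+i\sigma_Vy_t\langle g,\eta_t\rangle\big).$$
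*If $|\psi|\ge1-\epsilon$, with $\epsilon$ below an absolute constant, then*
$$y_t\le1,\quad \sigma|\theta_t|\le C\sqrt\epsilon,\quad \sigma_V\Big\|\sum_ty_t\eta_t\Big\|\le C\sqrt\epsilon,\quad \big|\psi-e^{i\sum_t\theta_t}\big|\le Ck\sqrt\epsilon .$$

*Proof.* Integrating over $g$ gives $\psi=\mathbb E[e^{-E}e^{i\sum_t\theta_tY_t}]$, where
$$E=\sum_ty_tY_t+\frac{\sigma_V^2}2\Big\|\sum_tY_ty_t\eta_t\Big\|^2 .$$
Thus $\mathbb E[1-e^{-E}]\le\epsilon$. Since $Y_t\ge1$ with probability $\frac12$, we get $y_t\le1$.

Let $\rho=\sum_ty_t\eta_t$, and suppose $\rho\ne0$. The variable $Y=\sum_tY_ty_t\langle\eta_t,\rho/\|\rho\|\rangle$ has mean at least $\|\rho\|$. Each $Y_t-\mathbb EY_t$ has variance at least $\sigma^2$ and fourth moment at most $C\sigma^4$, so $\mathbb EY^4\le C(\mathbb EY^2)^2$. By the Paley–Zygmund inequality, $|Y|\ge\|\rho\|/2$ with probability at least $c$. On that event $E\ge\sigma_V^2\|\rho\|^2/8$, which gives the third bound.

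Dropping $e^{-E}$ changes $\psi$ by at most $\epsilon$ and leaves $\prod_t\mathbb Ee^{i\theta_tY_t}$. Each factor therefore has modulus at least $1-2\epsilon$. The density of $(Y_t-1)/\sigma$ is at least $c$ on $[0,1]$, uniformly in $\sigma\le1$. Splitting off this uniform component gives
$$|\mathbb Ee^{i\theta_tY_t}|\le1-c\min(1,\sigma^2\theta_t^2),$$
and hence the second bound. Finally, $|\mathbb Ee^{i\theta_tY_t}-e^{i\theta_t}|\le|\theta_t|\,\mathbb E|Y_t-1|\le C\sigma|\theta_t|$. Summing over $t$ gives the fourth bound. ∎

### B.3 Proof of Lemma 6

**Expanding a neuron.** Let $w_{ts}=\exp(x_t^\top\tilde Wx_s)$ and $Z_t=\sum_sw_{ts}$. The preactivation $u$ of unit $j$ at position $t$ satisfies
$$Z_tu=\sum_sw_{ts}\big(\langle\tilde V_s+z_s\tilde V_\circ,\tilde M_j\rangle+\tilde\Gamma_j\big),\tag{8}$$
where $\tilde M_j$ is column $j$ of $\tilde M$.

Let $\mathcal E$ be the event that no weight moves by more than $n$ standard deviations. It fails with probability at most $e^{-n^2/3}$. On $\mathcal E$, every $|u|$ and every $|\ln Z_t|$ is at most $B:=n^C$, where we take $C\ge2$.

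Put $\tau=e^{C_1H}$ for a large constant $C_1$. Since $H\le D\le n$, we have $\tau=e^{o(B)}$. Define
$$\hat u=\frac B2+\frac1\pi\int_0^B\!\!\int_{e^{-2B}}^{e^{2B}}e^{-rZ_t}\sin\big(r\tau Z_t(u-a)\big)\frac{dr}r\,da .$$
Taken over all $r>0$, the inner integral equals $\arctan(\tau(u-a))$. On $\mathcal E$, the truncation changes it by $O(B\tau e^{-B})$. Also
$$\Big|\tfrac12+\tfrac1\pi\arctan(\tau x)-\mathbf 1[x>0]\Big|\le\min\Big(1,\frac1{\tau|x|}\Big).$$
Integrating over $a$ shows that $|\hat u-u_+|\le\tau^{-1/2}$ on $\mathcal E$.

The function $\hat u$ is a mixture of the constant $1$ and the functions $\exp\big(rZ_t(-1\pm i\tau(u-a))\big)$. Each of these has modulus at most one. The complex mixing measure is deterministic and has total variation at most $2B^2$.

Replace every neuron of $\Pi$ by its approximation. On $\mathcal E$ the error is at most $k(2B^2)^k\tau^{-1/2}$. This is at most $e^{-H}/4$ for large $C_1$, because $k\Lambda\le H$. The complement of $\mathcal E$ contributes at most $e^{CH-n^2/6}$, by Cauchy–Schwarz. So some product of the exponentials has correlation at least $e^{-CH}$ with $\chi_S$.

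Group the factors of this product by position. By (8), it has the form
$$\exp\sum_{t\in I}\sum_sr_tw_{ts}\big(-1+i\langle\tilde V_s,\eta_t\rangle+i\gamma_t(z_s)\big).\tag{9}$$
Here $|I|\le k$ and $|\ln r_t|\le3B$. The pair $(\eta_t,\gamma_t(\alpha))$ is a convex combination of pairs of the form
$$\pm\tau\big(\tilde M_j,\ \alpha\langle\tilde V_\circ,\tilde M_j\rangle+\tilde\Gamma_j-a\big).$$

**Factoring over tokens.** Freeze the bits $z_t$ for $t\in I$, the arrays $\tilde M,\tilde\Gamma,\tilde V_\circ$, and row and column $\circ$ of $\tilde W$. Let $\sigma=\min(\sigma_W,1)$. If $\sigma_W>1$, write the remaining noise in $W$ as a sum of two independent Gaussian parts, one of variance one, and freeze the other.

The function (9) has modulus at most one. We can therefore choose the frozen values so that the conditional correlation is at least $e^{-CH}$ and every frozen Gaussian is within $C\sqrt H$ standard deviations of its mean.

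Now $r_tw_{ts}=y_{ts}(z_s)e^{\sigma\xi_{ts}}$, for fixed positive numbers $y_{ts}(\alpha)$ and independent standard Gaussians $\xi_{ts}$. When $\sigma_W\le1$, these numbers satisfy (3) with
$$\beta_t(\alpha)=\ln r_t+\alpha(\tilde W_{t\circ}+z_t\tilde W_{\circ\circ}).$$

The triples $(z_s,(\xi_{ts})_{t\in I},\tilde V_s)$ are independent across $s$, so the conditional correlation factors. Let $\psi_s(\alpha)$ be the quantity in Lemma 8 with parameters $y_{ts}(\alpha)$, $\theta_{ts}(\alpha)$ and $\eta_t$. Tokens in $I\cup\{T+1\}$ give factors of modulus at most one. Hence
$$\prod_{s\in[T]\setminus I}\frac{\big|\psi_s(0)+(-1)^{\mathbf 1[s\in S]}\psi_s(1)\big|}2\ge e^{-CH}.$$

**Reading off the phases.** Write the factors as $1-\Delta_s$. Then $\Delta_s\ge0$ and $\sum_s\Delta_s\le CH$. Let $\epsilon=C_2H/D$, with $C_2$ so large that at most $D/200$ tokens have $\Delta_s>\epsilon/2$. Then choose $C_0$ so large that $k\le D/200$ and $k\sqrt\epsilon$ is small. Discard these tokens and those in $I$.

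Each remaining token has $|\psi_s(0)|,|\psi_s(1)|\ge1-\epsilon$. Lemma 8 gives (4), with $\sigma$ in place of $\sigma_W$. It also gives
$$\big|e^{i\theta_s(0)}+(-1)^{\mathbf 1[s\in S]}e^{i\theta_s(1)}\big|\ge2-Ck\sqrt\epsilon,$$
which implies (5).

Some remaining token $s$ lies in $S$. By (5), one of its at most $2k$ numbers $|\theta_{ts}(\alpha)|$ is at least $1/k$. Therefore $\sigma\le Ck\sqrt\epsilon<1$. It follows that $\sigma=\sigma_W$, and (2), (3) and (4) all hold. ∎

## Appendix C: Lower Bound on the Cost

We prove Theorem 3(b), using two standard facts.

- **Random projection** (Johnson and Lindenstrauss, 1984). For $N\ge2$ vectors in the unit ball and $0<\epsilon\le1$, there is a linear map into dimension $C\epsilon^{-2}\ln N$ that preserves all their inner products and squared norms to within $\epsilon$.
- **Sampling without replacement** (Hoeffding, 1963). A uniform $D$-subset of $[T]$ has at least $(\mu+\epsilon)D$ elements in a given set of density $\mu$ with probability at most $e^{-2\epsilon^2D}$.

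The sets $S_i$ fail to be distinct with probability at most $\omega^22^{-D}\le e^{-D/10}$. Suppose they are distinct, and that some admissible certificate has loss at most $1/8$ and cost at most $K=\omega D^2/\Lambda^{14}$. By Jensen's inequality and Parseval's identity,
$$\sum_i\big(\mathbb E[\tilde{\mathcal T}\chi_{S_i}]-\omega^{-1/2}\big)^2\le\tfrac18 .$$
So at least $\omega/2$ indices have $\mathbb E[\tilde{\mathcal T}\chi_{S_i}]\ge1/(2\sqrt\omega)\ge1/n$. Call these indices *selected*.

Apply Lemmas 5 and 6 to each selected set, with common values $k=\Theta(\Lambda^2)$ and $H=\Theta(\Lambda^3)$. For a small constant $c_0$, put
$$q=\frac{c_0}k\sqrt{D/H}.$$
Since $D\ge\Lambda^{11}$, we have $q\ge\sqrt H$. By (2), $q\sigma_W\le Cc_0$.

For each selected index, choose an orthonormal basis of the span of its vectors $\eta_t$. Identify each $\eta_t$ with its coordinates in this basis, and let $\mu_s$ be the coordinates of the projection of $V_s$. Pad both with zeros to length $k$. Then $\langle V_s,\eta_t\rangle=\langle\mu_s,\eta_t\rangle$.

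### C.1 A Short Description

Call a token $s\in[T]$ *heavy* if $\|V_s\|^2>200\sigma_V^2K/\omega$. Since $\|V\|_F^2\le2K\sigma_V^2$, the set $\mathcal H$ of heavy tokens has size at most $\omega/100\le T/100$. The *sketch* of the certificate records the following.

1. **Scales and heavy tokens.** Record $\mathcal H$, and the powers of two $\bar\sigma_W\in[\sigma_W,2\sigma_W)$ and $\bar\sigma_V\in[\sigma_V,2\sigma_V)$. This takes $O(\omega\Lambda)$ bits.

2. **Data from Lemma 6.** Record each selected index with its $I$ and $(z_t)_{t\in I}$, and its $\beta_t,\gamma_t,\eta_t$ to precision $n^{-2}$. This takes $O(\omega k^2H)$ bits.

3. **Attention.** Record $W$, rounded toward zero to multiples of $q\bar\sigma_W$. At most $2K/q^2$ entries survive, so this takes $O(\Lambda K/q^2)$ bits.

4. **Values.** Let $\rho=q\bar\sigma_V/\sqrt k$. For $j\ge1$, let class $j$ consist of the $T_j$ non-heavy tokens with $2^{j-1}\rho<\|V_s\|\le2^j\rho$. For each nonempty class, apply random projection with error $2^{-j}$ to its vectors $V_s/(2^j\rho)$ together with all of the at most $k\omega$ basis vectors. Record the members of the class and all the images, with $O(\Lambda)$ bits per coordinate.

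For tokens in the classes, item 4 determines each coordinate of $\mu_s$ to within $2\rho$. The remaining non-heavy tokens have $\|\mu_s\|\le\rho$. So the sketch determines $\mu_s$ to within $2q\bar\sigma_V$, for every selected index and every $s\notin\mathcal H$.

We have $\sum_jT_j4^j\le8kK/q^2$. Every nonempty class has $4^j\le800kK/(\omega q^2)$, since its tokens are not heavy. Item 4 therefore takes at most
$$C\Lambda^2\sum_{j:\,T_j>0}(T_j+k\omega)4^j\le\frac{Ck^2\Lambda^2K}{q^2}=O\Big(\frac{\Lambda^{13}K}D\Big)$$
bits. The whole sketch takes $O(\omega D/\Lambda)$ bits.

### C.2 The Sketch Nearly Determines the Support

Take two families of sets, with certificates as above, that have the same sketch. Mark the second by primes. Fix a selected index, a token $s\notin\mathcal H$ that is good for both, and a bit $\alpha$. Then
$$\begin{aligned}\theta_s-\theta'_s={}&\Big\langle\mu_s-\mu'_s,\sum_ty_{ts}\eta_t\Big\rangle\\&+\sum_ty_{ts}\big(\langle\mu'_s,\eta_t-\eta'_t\rangle+\gamma_t-\gamma'_t\big)\\&+\sum_t\Big(\frac{y_{ts}}{y'_{ts}}-1\Big)\theta'_{ts}.\end{aligned}$$
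We bound the three terms in magnitude.

- By item 4 and (4), the first is at most $Cq\sqrt{H/D}\le Cc_0$.
- The second is $O(k^{3/2}/n)$, by item 2 and the bounds $y_{ts}\le1$ and $\|\mu'_s\|\le n$.
- By (3), items 2 and 3, and $q\ge\sqrt H$, we have $|\ln(y_{ts}/y'_{ts})|\le Cq\bar\sigma_W\le1$. Applying (4) to the primed certificate bounds the third term by $Ckq\sqrt{H/D}=Cc_0$.

These constants $C$ do not depend on $c_0$, so we can choose $c_0$ to make $|\theta_s-\theta'_s|\le\frac14$. By (5), the token $s$ then lies in both of $S_i,S'_i$ or in neither. At most $D/50$ tokens fail to be good for both certificates. Hence, for every selected index,
$$|S_i\cap(S'_i\cup\mathcal H)|\ge0.98D.\tag{10}$$

### C.3 Union Bound

For each sketch that occurs, fix one family $(S'_i)$ that produces it. Each set $S'_i\cup\mathcal H$ has size at most $0.51T$. So a uniform $S_i$ satisfies (10) with probability at most $e^{-0.4D}$.

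The $S_i$ are independent, and the sketch lists at least $\omega/2$ selected indices. A random family therefore produces a given sketch with probability at most $e^{-0.2\omega D}$. Summing over the $2^{O(\omega D/\Lambda)}$ sketches gives at most $e^{-\omega D/10}$. Adding the probability of a repeated set completes the proof. ∎

## Appendix D: Chain of Thought

We prove Theorem 7. Let $S_1$ consist of the first $r$ elements of $S$. For $2\le i\le\kappa$, let $S_i$ consist of the next $r-1$ elements and position $T+i$, which holds the previously emitted bit. On the correct trace, bit $i$ is the parity on $S_i$, and the last bit is the parity on $S$. On this trace the $r$ bits of each $S_i$ are independent and uniform.

Use the first attention layer and MLP of Appendix A with degree $r$ and sparsity $\kappa$, assigning $S_i$ to position $T+i$. The context has length at most $2T$, which affects only constants. So, typically, at step $i$ of the correct trace,
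$$\tilde m_{T+i}=G(\chi_{S_i}+o(1)),\qquad |\tilde m_t|\le1\text{ for all }t .$$

In the half layer, let the nonzero weights be $U_{T+i,T+i}=10\ln T$ and $v_\circ=1/G$. Take $\sigma_U=\sigma_v=1/L$. Typically, step $i$ puts weight $1-O(T^{-9})$ on position $T+i$ and outputs $\chi_{S_i}+o(1)$.

A union bound over the steps and induction on $i$ show that the network follows the correct trace with probability $1-o(1)$. The size is at most $T^3$. The cost is $O(\kappa r^2L^4)=\tilde O(D^2/\kappa)$, because $\kappa r\le2D$. For $r=2$ we have $\sigma_W=1/(QL)\ge\ln^{-8}T$. ∎
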